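# Minimax goodness-of-fit testing under uniform measurement errors

Claude

*Autonomous unpublished manuscript*

We study the $L^2$ separation rate for testing $f=f_0$ when each observation is contaminated by a sum of $m$ uniform errors of equal width, possibly with an additional regular ordinary smooth error. The alternatives are Sobolev or supersmooth densities and satisfy no tail condition. For a null with regular two-sided tails of polynomial type, we find the minimax rate up to constants. The classical rate for errors without Fourier zeros is then attainable if and only if $\int|x|^{4m-1}f_0^2<\infty$. We also find the worst-case rate over the nulls with a bounded moment of order $a\ge0$. It has three regimes, with elbows at $a=2m-1$ and $a=m-3/4$. For one uniform error and Sobolev smoothness $s$, it goes from $n^{-2s/(4s+5)}$ to $n^{-s/(4s+3)}$. The lower bounds answer a question of Loubes and Marteau (2013).

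Keywords: goodness-of-fit testing; deconvolution; Fourier-oscillating errors; minimax rates

AMS Subject Classifications: 62G10; 62C20

## 1. Introduction

Suppose that we observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where all the variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have a known density $g$. Given a density $f_0$, we ask how large $\|f-f_0\|$ must be for a test to detect that $f\ne f_0$.

When the Fourier transform $\Phi_g$ has no zeros, the answer is well understood. Butucea (2007) obtained the minimax rates in model (1). We refer to Laurent, Loubes, and Marteau (2012) and Ingster, Sapatinas, and Suslina (2012) for Gaussian sequence models, and to Schluttenhofer and Johannes (2020) for circular data. Loubes and Marteau (2013) showed that the rates in model (1) can be reached without a deconvolution step. They single out uniform errors, for which $\Phi_g$ has zeros, as the case of main further interest. They note that their embedding lemma does not directly extend to it without constraints such as source conditions, and they leave the lower bound as an open problem.

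Errors with Fourier zeros have mostly been studied for estimation. See Groeneboom and Jongbloed (2003), Hall and Meister (2007), Meister (2008), Feuerverger, Kim, and Sun (2008) and Delaigle and Meister (2011). Two papers are closest to ours. Belomestny and Goldenshluger (2021) give moment conditions on $f$ under which the classical estimation rates survive. Goldenshluger and Kim (2021) obtain the pointwise estimation rates under a polynomial bound on the tails of $f$. We know of no published minimax testing rate in model (1) with such errors.

Our aim is to prove the missing lower bounds and to construct a test that attains them. In contrast with the zero-free case, the tails of the null enter the rate. With one uniform error and Sobolev smoothness $s$, the rate is $n^{-2s/(4s+5)}$ at a Student null with more than one degree of freedom, and $(\sqrt{\log n}/n)^{2s/(4s+5)}$ at the Cauchy null. It is polynomially slower for heavier power tails. The worst case over all nulls is $n^{-s/(4s+3)}$, which is slower than $n^{-1/4}$ for every $s$.

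Tail assumptions will be made on the known density $f_0$ only. The main difficulty for the upper bound is therefore that $f$ may carry tall periodic spikes far from the origin, which the errors almost erase. We handle them by an induction over bandwidths that uses the positivity of $f$.

The other ingredients have predecessors. One-sided truncated inversion comes from Belomestny and Goldenshluger (2021). Perturbations with spectrum near the zeros of $\Phi_g$ are used in the estimation papers above, and random signs go back to Ingster (1993). Splitting a null into a bulk and a negligible part is familiar from error-free testing (Balakrishnan and Wasserman 2019; Chhor and Carpentier 2021).

Section 2 sets up the problem. Section 3 states the rates and describes the test. The remaining proofs are in Section 4.

## 2. Two descriptions of the null hypothesis

Write $\Phi_f(t)=\int e^{itx}f(x)\,dx$ and $\langle x\rangle=1+|x|$. The norms of $L^2(\mathbb R)$ and $L^2(B)$ are $\|\cdot\|$ and $\|\cdot\|_B$. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants. We work with the class of densities

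$$\mathcal E(h,L)=\Big\{f:\ |f|_h^2:=\frac1{2\pi}\int|\Phi_f(t)|^2h(|t|)^2\,dt<L\Big\},$$

where $h(t)=t^s$ (Sobolev case) or $h(t)=\exp(\alpha t^r)$ (supersmooth case), with $s,\alpha,r>0$. For $0<\rho<1$, the frequency $\tau(\rho)$ is defined by $h(\tau(\rho))=1/\rho$.

For a set of nulls $\mathcal N\subset\mathcal E(h,L)$, let

$$\mathcal R_n(\mathcal N,\rho)=\sup_{f_0\in\mathcal N}\ \inf_{\Delta_n}\Big[P_{f_0}(\Delta_n=1)+\sup_{f\in\mathcal E(h,L),\ \|f-f_0\|>\rho}P_f(\Delta_n=0)\Big].$$

The infimum is over all tests, which may depend on $f_0$. A sequence $\rho_n$ is *attained* on $\mathcal N$ if, for every $\xi\in(0,1)$, there is $C$ with $\limsup_n\mathcal R_n(\mathcal N,C\rho_n)\le\xi$. It is a *lower bound* if, for every $\xi\in(0,1)$, there is $c>0$ with $\liminf_n\mathcal R_n(\mathcal N,c\rho_n)\ge\xi$. It is the *minimax rate* if both hold.

We describe the null in two ways. In the first, $\mathcal N=\{f_0\}$ and we compare $f_0$ with a *tail profile*. This is a function $\varphi:[1,\infty)\to(0,\infty)$ such that $\varphi(1)=1$ and, for some $A\ge1$,

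$$x\varphi(x)\ \text{is non-increasing},\qquad x^A\varphi(x)\ \text{is non-decreasing}.\tag{2}$$

For instance, the Student density with $a$ degrees of freedom is of order $\varphi(\langle x\rangle)$ with $\varphi(x)=x^{-1-a}$.

In the second description, we only bound a moment of order $a\ge0$:

$$\mathcal N(a,M)=\Big\{f_0\in\mathcal E(h,L):\ \int|x|^af_0(x)\,dx<M\Big\}.$$

If $a=0$ and $M>1$, this is the whole class $\mathcal E(h,L)$.

For zero-free errors with $|\Phi_g(t)|\asymp\langle t\rangle^{-\beta}$, the rates of Butucea (2007) in the two smoothness cases are

$$\rho_n^{\rm cl}=n^{-2s/(4s+4\beta+1)}\qquad\text{and}\qquad\rho_n^{\rm cl}=n^{-1/2}(\log n)^{(4\beta+1)/(4r)}.$$

We call $\rho_n^{\rm cl}$ the *classical rate*.

## 3. Rates of testing in the presence of zeros

ASSUMPTION A1 *The error is a sum $\epsilon=U_1+\dots+U_m+\eta$ of independent variables, where $m\ge1$ and the $U_l$ are uniform on $[-1/2,1/2]$. The characteristic function $\Phi_\eta$ is infinitely differentiable and, for some $\gamma\ge0$ and positive constants $c,C_j$,*

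$$|\Phi_\eta(t)|\ge c\langle t\rangle^{-\gamma},\qquad|\Phi_\eta^{(j)}(t)|\le C_j\langle t\rangle^{-\gamma-j},\qquad t\in\mathbb R,\ j\ge0.$$

*We set $\beta=m+\gamma$.*

The variable $\eta$ may be zero, Laplace or Gamma. The assumption implies that $\epsilon$ has moments of all orders. The function $\Phi_g$ has a zero of order $m$ at each non-zero multiple of $2\pi$, and its envelope decays like $|t|^{-\beta}$. Uniform errors correspond to $m=\beta=1$.

### 3.1. *Matching lower and upper bounds*

Given a tail profile and $0<\rho<1$, define $T(\rho)\ge1$ and $V(\rho)\ge1$ by

$$T(\rho)\,\varphi(T(\rho))^2=\rho^2,\qquad V(\rho)^2=1+\int_1^{T(\rho)}x^{4m-1}\varphi(x)^2\,dx.$$

By monotonicity, each of Equations (3) and (4) below has a unique solution in $(0,1)$ for $n\ge2$, and this solution tends to zero.

THEOREM 3.1 *Assume A1. Let $f_0\in\mathcal E(h,L)$, let $\varphi$ be a tail profile, and let $\rho_n$ solve*

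$$n\rho^2=\tau(\rho)^{2\beta+1/2}\,V(\rho).\tag{3}$$

(i) *If $f_0(x)\ge c\varphi(\langle x\rangle)$ for all $x$ and some $c>0$, then $\rho_n$ is a lower bound at $f_0$.*

(ii) *If $f_0(x)\le C\varphi(\langle x\rangle)$ for all $x$ and some $C$, then $\rho_n$ is attained at $f_0$.*

Thus the zeros multiply the required sample size by $V(\rho)$. By (2), $V(\rho)\le C\rho^{2-4m}$, so $\tau(\rho_n)\asymp(\log n)^{1/r}$ in the supersmooth case. In both smoothness cases, $\rho_n/\rho_n^{\rm cl}$ is therefore comparable to a positive power of $V(\rho_n)$. This gives an integral criterion.

COROLLARY 3.2 *Assume A1, and let $f_0\in\mathcal E(h,L)$ satisfy $f_0(x)\asymp\varphi(\langle x\rangle)$ for a tail profile $\varphi$. The classical rate is attained at $f_0$ if and only if $\int|x|^{4m-1}f_0(x)^2\,dx<\infty$.*

The lower bounds of Butucea (2007) assume that $f_0(x)\ge c/(1+x^2)$. By Theorem 3.1(i), the classical rate is never attained at such a null under A1.

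We turn to moment classes, and put

$$\kappa=\kappa(a)=\frac{(2m-1-a)_+}{2a+1}.$$

THEOREM 3.3 *Assume A1, let $a\ge0$, and suppose that $\mathcal N(a,M)$ is not empty. The minimax rate on $\mathcal N(a,M)$ is the solution $\rho_n^\star$ of*

$$n\rho^{2+2\kappa}=\tau(\rho)^{2\beta+\max(1/2,\,\kappa)}.\tag{4}$$

*Moreover, there is a fixed $f_0\in\mathcal N(a,M)$ such that $\mathcal R_n(\{f_0\},\rho_n^\star/\log^2n)\to1$.*

For $\varphi(x)=x^{-1-a}$, we have $V(\rho)\asymp\rho^{-2\kappa}$ as $\rho\to0$, except that $V(\rho)\asymp\sqrt{\log(1/\rho)}$ when $a=2m-1$. Table 1 lists the resulting rates.

Table 1. Minimax rates under A1. 'Tail' means $f_0\asymp\langle x\rangle^{-1-a}$, and 'moment' means the class $\mathcal N(a,M)$.

| Null | Sobolev | Supersmooth |
|---|---|---|
| Tail, $a>2m-1$; moment, $a\ge2m-1$ | $\rho_n^{\rm cl}$ | $\rho_n^{\rm cl}$ |
| Tail, $a=2m-1$ | $(\sqrt{\log n}/n)^{2s/(4s+4\beta+1)}$ | $\rho_n^{\rm cl}(\log n)^{1/4}$ |
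| Tail, $0<a<2m-1$; moment, $m-\frac34\le a<2m-1$ | $n^{-2s/(4s(1+\kappa)+4\beta+1)}$ | $(\rho_n^{\rm cl})^{1/(1+\kappa)}$ |
| Moment, $0\le a<m-\frac34$ | $n^{-s/(2s(1+\kappa)+2\beta+\kappa)}$ | $\big((\log n)^{(2\beta+\kappa)/r}/n\big)^{1/(2+2\kappa)}$ |

The threshold $2m-1$ also appears for $L^2$ estimation in Belomestny and Goldenshluger (2021). The second elbow, at $a=m-3/4$, corresponds to $\kappa=1/2$. Below it, regular tails are no longer least favourable. The hardest nulls are then long combs with one narrow tooth in each unit interval.

### 3.2. *A multiscale testing procedure*

Fix an even integer $q$, with $q>A+1$ for Theorem 3.1 and $q>a+1$ for Theorem 3.3. Let $K$ be the density proportional to

$$\operatorname{sinc}^{q+4}\Big(\frac x{q+4}+1\Big)+\operatorname{sinc}^{q+4}\Big(\frac x{q+4}-1\Big),\qquad\operatorname{sinc}u=\frac{\sin u}u.$$

Then $K(x)\asymp\langle x\rangle^{-q-4}$, and $\Phi_K$ is of class $C^{q+2}$ with support in $[-1,1]$. Write $K_N(x)=NK(Nx)$ and $\nu=f-f_0$.

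The next lemma replaces a source condition. It says that, where the null is small, energy at a fine scale must already be visible at a coarser one.

LEMMA 3.4 *There is $C_0\ge1$, depending only on $q$, such that for all densities $f,f_0$, all $N,R\ge1$ and every Borel set $B$,*

$$\|\nu*K_{RN}\|_B^2\le C_0R\,\|\nu*K_N\|^2+C_0R^2\,\|f_0*K_N\|_B^2.$$

*Proof* Partition $\mathbb R$ into intervals $I$ of length $1/N$. For $x,x'\in I$ and $y\in\mathbb R$,

$$K_{RN}(x'-y)\le CRK_N(x-y),\qquad\int_IK_{RN}(u-y)\,du\le C|I|K_N(x-y).\tag{5}$$

The first bound follows from $K\asymp\langle\cdot\rangle^{-q-4}$. For the second, bound the integral by $1$ if $N|x-y|\le2$. Otherwise $|u-y|\ge|x-y|/2$ on $I$, and the integrand is at most $CN(N|x-y|)^{-q-4}$.

Let $\mu=f+f_0$, so that $|\nu|\le\mu$. Integrating (5) against $\mu$ gives

$$\sup_I\mu*K_{RN}\le CR\inf_I\mu*K_N,\qquad\int_I\mu*K_{RN}\le C|I|\inf_I\mu*K_N.$$

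If $f*K_N\ge2f_0*K_N$ throughout $I$, then $\mu*K_N\le3\nu*K_N$ on $I$. Hence

$$\int_I(\nu*K_{RN})^2\le CR|I|\big(\inf_I\mu*K_N\big)^2\le CR\int_I(\nu*K_N)^2.$$

Otherwise $\mu*K_N\le3f_0*K_N$ at some point of $I$. The first bound in (5), with $R=1$, shows that $f_0*K_N$ varies by a bounded factor on $I$. Thus $|\nu*K_{RN}|\le CRf_0*K_N$ on $I$. Summing over the intervals proves the lemma. ■

We now construct the statistics. For $N\ge1$, let $\tilde K_N$ be the real function with Fourier transform $(it)^m\Phi_K(t/N)/\Phi_\eta(t)$. For an integer $d\ge1$, write

$$(1+z+\dots+z^{d-1})^m=\sum_{0\le k<md}c_{k,d}z^k,\qquad\text{so that}\quad0\le c_{k,d}\le(k+1)^{m-1}.$$

Let $\sigma=\sigma(x)$ equal $1$ for $x\ge0$ and $-1$ for $x<0$, and set

$$\ell_d(x,y)=\sigma^m\sum_kc_{k,d}\,\tilde K_N\big(x+\sigma(k+m/2)-y\big).$$

We have $\Phi_g(t)=(2\sin(t/2)/t)^m\Phi_\eta(t)$ and $2i\sigma e^{-i\sigma t/2}\sin(t/2)=1-e^{-i\sigma t}$. Taking Fourier transforms for fixed $\sigma$ therefore gives

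$$E_f\,\ell_d(x,Y)=\sum_{l=0}^m(-1)^l\binom ml(f*K_N)(x+\sigma ld).\tag{6}$$

Let $S$ be a bounded Borel set. Put $S[u]=S\cap(u+\mathbb Z)$ and $D(u)=4^{m+1}\,\#S[u]$. For $x\in S$, define

$$\ell(x,y)=\frac1{D(x)}\sum_{d=1}^{D(x)}\ell_d(x,y),\qquad\bar\ell(x,y)=\ell(x,y)-E_{f_0}\ell(x,Y).$$

The length of the inversion thus depends on the position of $x$ modulo one. Our statistic is

$$\hat Q(N,S)=\frac1{n(n-1)}\sum_{i\ne i'}\int_S\bar\ell(x,Y_i)\,\bar\ell(x,Y_{i'})\,dx.$$

Let $\rho$ denote $\rho_n$ or $\rho_n^\star$, and take $R=(16C_0)^{8m}$. Choose $c_K>0$ such that $|\Phi_K|\ge1/2$ on $[-c_K,c_K]$. Let $J$ be the least non-negative integer with $c_KR^J\ge\tau(\rho)$, and put

$$\delta_j^2=\rho^2R^{(j-J)(1+1/(8m))}\quad(0\le j\le J),\qquad w_j=f_0*K_{R^{j-1}}\quad(1\le j\le J).$$

For Theorem 3.1, take $S_j=[-T(\delta_j),T(\delta_j)]$. For the upper bound in Theorem 3.3 we may assume $a\le2m-1$, because $\mathcal N(a,M)\subset\mathcal N(2m-1,M+1)$ for larger $a$. We then take

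$$S_j=\{x:\ w_j(x)>\delta_j^2\langle x\rangle^a\},$$

which is bounded since $w_j$ vanishes at infinity.

Let $\mathbb F_f$ be the distribution function of $Y$ under $f$, and $\mathbb F_n$ its empirical version. Let $\hat f$ be the ordinary deconvolution estimator of $f*K$, whose kernel has Fourier transform $\Phi_K/\Phi_g$. It is well defined because $\Phi_g$ has no zero in $[-1,1]$. The test rejects when at least one of the following holds:

$$\|\mathbb F_n-\mathbb F_{f_0}\|_\infty>\frac{t_0}{\sqrt n},\qquad\|\hat f-f_0*K\|>\frac{t_0}{\sqrt n},\qquad\max_{1\le j\le J}\frac{\hat Q(R^j,S_j)}{\delta_j^2}>t_1.\tag{7}$$

We prove in Section 4.1 that it attains the stated rates for suitable constants $t_0$ and $t_1$.

### 3.3. *Conclusion*

These results show how far the rates in Loubes and Marteau (2013) extend to errors satisfying A1. Over moment classes, they extend exactly when $a\ge2m-1$. At a null comparable to a tail profile, they extend exactly when $\int|x|^{4m-1}f_0^2<\infty$. No source condition on the alternative is needed.

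We have not sought sharp constants or adaptation to $h$. The lower bound of Theorem 3.1 requires both tails of $f_0$ to be bounded below polynomially. Sums of uniform errors with incommensurable widths are not covered.

## 4. Proof of the main results

Below, $n$ is large, and $c,C$ denote positive constants whose values may change. They do not depend on $n$, $f$, $j$ or $t_1$. For Theorem 3.3, they do not depend on $f_0\in\mathcal N(a,M)$ either.

We often use $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. Together with (2), it gives

$$\langle y\rangle^{-A}\varphi(\langle x\rangle)\le\varphi(\langle x-y\rangle)\le\langle y\rangle^A\varphi(\langle x\rangle).\tag{8}$$

### 4.1. *Proof of the upper bounds*

#### 4.1.1. *Bias and variance at one scale*

Fix $N$ and $S$, and write $Q=E_f\hat Q(N,S)=\|E_f\bar\ell(\cdot,Y)\|_S^2$.

LEMMA 4.1 *We have $\|\nu*K_N\|^2\le8Q+8\|\nu*K_N\|_{S^c}^2$.*

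*Proof* Let $v=\nu*K_N$. By (6), $E_f\bar\ell(x,Y)=v(x)+e(x)$ on $S$, where

$$|e(x)|\le\sum_{l=1}^m\binom ml\frac1{D(x)}\sum_{d=1}^{D(x)}|v(x+\sigma ld)|\le\frac{2^m}{\sqrt{D(x)}}\Big(\sum_{k\in\mathbb Z}v(x+k)^2\Big)^{1/2}.$$

The last expression is 1-periodic, and $4^m\#S[u]=D(u)/4$. Hence

$$\|e\|_S^2\le\frac14\int_0^1\sum_kv(u+k)^2\,du=\frac14\|v\|^2.$$

It follows that $\|v\|\le\sqrt Q+\|v\|/2+\|v\|_{S^c}$, which proves the lemma. ■

Let $\zeta$ be independent of $Y$, with density proportional to $\langle\cdot\rangle^{-q}$. Let $Z,Z'$ be independent copies of $Y+\zeta$. Define

$$\chi_x(z)=\langle z-x\rangle^{m-1}\mathbf 1_{\{0\le\sigma(x)(z-x)\le mD(x)\}},\qquad b_u(z,z')=\sum_{x\in S[u]}\chi_x(z)\chi_x(z').$$

LEMMA 4.2 *For every density $f$, we have $\operatorname{Var}_f\hat Q\le4QH/n+4H^2/n^2$, where*

$$H^2\le CN^{4\beta+1}\int_0^1E_f\,b_u(Z,Z')^2\,du.$$

*Proof* Let $\Gamma(x,x')=E_f[\ell(x,Y)\ell(x',Y)]$ and $H^2=\iint_{S\times S}\Gamma^2$. The covariance operator $\Sigma$ of $\ell(\cdot,Y)$ in $L^2(S)$ is dominated by the operator with kernel $\Gamma$, so $\|\Sigma\|_{\rm HS}\le H$. Hoeffding's decomposition gives

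$$\operatorname{Var}_f\hat Q\le\frac4n\|\Sigma\|_{\rm op}\,Q+\frac2{n(n-1)}\|\Sigma\|_{\rm HS}^2.$$

It remains to bound $H$.

The transform of $\tilde K_N$ is supported in $[-N,N]$. By A1, its derivative of order $k\le q+2$ is bounded by $C\langle t\rangle^{\beta-k}$. Split it by a smooth dyadic partition of unity into pieces on which $\langle t\rangle\asymp2^i$, with $1\le2^i\le CN$. Integration by parts bounds the inverse transform of the $i$th piece by

$$C2^{i(\beta+1)}\langle2^ix\rangle^{-q-2}\le C2^{i(\beta-1/2)}N^{3/2}\langle Nx\rangle^{-3/2}\langle x\rangle^{-q}.$$

Since $\beta\ge1$, summation gives

$$|\tilde K_N(x)|\le CN^{\beta+1}\omega(x)\langle x\rangle^{-q},\qquad\omega(x)=\big(1+N\operatorname{dist}(x,\mathbb Z)\big)^{-3/2}.$$

Put $G_x(y)=E\chi_x(y+\zeta)$. Comparing the sum over $k$ in $\ell_d$ with an integral, we obtain

$$|\ell(x,y)|\le CN^{\beta+1}\omega(x+m/2-y)\,G_x(y).$$

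The function $G_x$ varies by a bounded factor on intervals of length one. We may therefore integrate first over the uniform component $U_1$ of $Y$. This yields

$$|\Gamma(x,x')|\le CN^{2\beta+2}\,\Omega(x-x')\,E_f[G_x(Y)G_{x'}(Y)],\qquad\Omega(x)=\int_0^1\omega(u)\omega(u+x)\,du.$$

The function $\Omega$ is even and 1-periodic. By Young's inequality,

$$\int_0^1\Omega^2\le\Big(\int_0^1\omega\Big)^2\int_0^1\omega^2\le CN^{-3}.$$

Let $B_u=\sum_{x\in S[u]}G_x(Y)G_x(Y')$, where $Y'$ is an independent copy of $Y$. Then

$$H^2\le CN^{4\beta+4}\int_0^1\!\!\int_0^1\Omega(u-u')^2E_f[B_uB_{u'}]\,du\,du'\le CN^{4\beta+1}\int_0^1E_fB_u^2\,du,$$

where we used $2B_uB_{u'}\le B_u^2+B_{u'}^2$. Finally, $B_u=E[b_u(Z,Z')\mid Y,Y']$, and Jensen's inequality ends the proof. ■

If $\chi_x(z)\ne0$, then $x$ lies between $0$ and $z$, within distance $mD(x)$ of $z$. Counting such points of $S[u]$ gives

$$b_u(z,z')\le C(yy')^{m-1}\min(y,y'),\qquad y=\min(\langle z\rangle,D(u)),\quad y'=\min(\langle z'\rangle,D(u)).\tag{9}$$

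#### 4.1.2. *Calibration of the scales*

Define

$$\Lambda(N,\delta)=N^{2\beta+1/2}V(\delta)\qquad\text{or}\qquad\Lambda(N,\delta)=N^{2\beta+\max(1/2,\kappa)}\delta^{-2\kappa},$$

according to the theorem. In both cases $n\rho^2=\Lambda(\tau(\rho),\rho)\asymp\Lambda(R^J,\rho)$.

Let $T=T(\delta)$ and $\lambda\ge1$. Since $x\varphi(x)$ is non-increasing,

$$T^{4m}\varphi(T)^2\le CV(\delta)^2,\qquad1+\int_1^{\lambda T}x^{4m-1}\varphi(x)^2\,dx\le C\lambda^{4m-2}V(\delta)^2.\tag{10}$$

Indeed, the first bound uses $x\varphi(x)\ge T\varphi(T)$ on $[1,T]$. The second uses the first and the reverse inequality on $[T,\lambda T]$.

The same monotonicity gives $T(\delta/\lambda)\le\lambda^2T$, so $V(\delta/\lambda)\le C\lambda^{4m-2}V(\delta)$. As $\beta\ge m$ and $\kappa\le2m-1$, both choices of $\Lambda$ satisfy

$$\Lambda(uN,\delta/\lambda)\le Cu^{2m+1/2}\lambda^{4m-2}\Lambda(N,\delta),\qquad0<u\le1.$$

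Apply this at $(N,\delta)=(R^J,\rho)$ with $u=R^{j-J}$ and $\lambda=\rho/\delta_j$, for which $\lambda^{4m}=u^{-2m-1/4}$. We get

$$R^j\le\Lambda(R^j,\delta_j)\le Cn\delta_j^2R^{(j-J)/4},\qquad0\le j\le J.\tag{11}$$

Call a density $f$ *admissible* if

$$\|\mathbb F_f-\mathbb F_{f_0}\|_\infty\le2t_0/\sqrt n\qquad\text{and}\qquad\|\nu*K\|\le2t_0/\sqrt n.$$

The first bound then also holds for the distribution functions of $Z$.

LEMMA 4.3 *For $1\le j\le J$, we have $\|w_j\|_{S_j^c}^2\le C\delta_j^2$. If $f$ is admissible, the quantity $H$ associated with $\hat Q(R^j,S_j)$ satisfies $H\le C\Lambda(R^j,\delta_j)$.*

*Proof* Write $N=R^j$, $\delta=\delta_j$, $S=S_j$ and $w=w_j$. By (11), $N/n\le C\delta^2$.

*Case 1: a tail profile.* Let $T=T(\delta)$. By (8), both $w$ and the null density of $Z$ are at most $C\varphi(\langle\cdot\rangle)$. Hence

$$\|w\|_{S^c}^2\le C\int_T^\infty\varphi^2\le CT\varphi(T)^2=C\delta^2.$$

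For admissible $f$ and $i\ge0$,

$$\pi_i:=P_f(2^i\le\langle Z\rangle<2^{i+1})\le C2^i\varphi(2^i)+Cn^{-1/2}.$$

Here $D(u)\le CT$, so $b_u(z,z')$ vanishes unless $\langle z\rangle,\langle z'\rangle\le CT$. Put $\tilde\pi_i=2^{(2m-1)i}\pi_i$, and restrict the following sums to $2^i,2^{i'}\le CT$. By (9),

$$E_fb_u(Z,Z')^2\le C\sum_{i\le i'}2^{i-i'}\tilde\pi_i\tilde\pi_{i'}\le C\sum_i\tilde\pi_i^2\le C\sum_i2^{4mi}\varphi(2^i)^2+\frac{CT^{4m-2}}n.$$

By (10) and $1/n\le CT\varphi(T)^2$, this is at most $CV(\delta)^2$. Lemma 4.2 gives the claim.

*Case 2: a moment class.* We have $\int\langle x\rangle^aw\le C$, so the definition of $S$ gives $\|w\|_{S^c}^2\le C\delta^2$. Put

$$\mu(u)=\sum_{x\in u+\mathbb Z}\langle x\rangle^aw(x).$$

Then $\int_0^1\mu\le C$. Moreover $\sup\mu\le CN$, because $K_{R^{j-1}}(x)\le CN\langle x\rangle^{-q-4}$ and $\int\langle x\rangle^af_0\le C$.

The $i$th closest point of $u+\mathbb Z$ to the origin satisfies $\langle x\rangle\ge i/2$. Therefore

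$$D(u)^{2a+1}\le C\sum_{x\in S[u]}\langle x\rangle^{2a}\le\frac{C\mu(u)}{\delta^2}\le\frac{CN}{\delta^2}\le Cn.\tag{12}$$

Suppose that $D=D(u)\ge1$, since $b_u=0$ otherwise. The function $\min(\langle z\rangle,D)^{2m-1}$ is at most $D^{2m-1-a}\langle z\rangle^a$, and its total variation is at most $2D^{2m-1}$. For admissible $f$, it follows from (12) that

$$E_f\min(\langle Z\rangle,D)^{2m-1}\le CD^{2m-1-a}+Cn^{-1/2}D^{2m-1}\le CD^{2m-1-a}.$$

By (9), $b_u^2\le C(yy')^{2m-1}$. Using (12) again,

$$\int_0^1E_fb_u(Z,Z')^2\,du\le C\delta^{-4\kappa}\int_0^1\mu(u)^{2\kappa}\,du\le C\delta^{-4\kappa}N^{(2\kappa-1)_+}.$$

The last step uses Jensen's inequality if $2\kappa\le1$, and $\sup\mu\le CN$ otherwise. Lemma 4.2 gives the claim. ■

#### 4.1.3. *Induction over the bandwidths*

Fix $\xi\in(0,1)$. For every $f$, we have $E_f\|\hat f-f*K\|^2\le C/n$. With the Dvoretzky–Kiefer–Wolfowitz inequality, this lets us choose $t_0$ such that, with probability at least $1-\xi/4$,

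$$\|\mathbb F_n-\mathbb F_f\|_\infty\le t_0/\sqrt n\qquad\text{and}\qquad\|\hat f-f*K\|\le t_0/\sqrt n.$$

The first two conditions in (7) then contribute at most $\xi/4$ to the first kind error. They reject every non-admissible $f$ with probability at least $1-\xi/4$.

Let $f$ be admissible, and write $\hat Q_j=\hat Q(R^j,S_j)$ and $Q_j=E_f\hat Q_j$. Lemmas 4.2 and 4.3 and inequality (11) give

$$\operatorname{Var}_f\hat Q_j\le CQ_j\delta_j^2+C\delta_j^4R^{(j-J)/2}.$$

Under the null, $Q_j=0$, so $\sum_jP_{f_0}(\hat Q_j>t_1\delta_j^2)\le C/t_1^2$. If $Q_j\ge2t_1\delta_j^2$ for some $j$, where $t_1\ge1$, Chebyshev's inequality bounds the acceptance probability by $C/t_1$. Choose $t_1$ so that both bounds are at most $\xi/4$.

It remains to show that $\|\nu\|=O(\rho)$ when $f$ is admissible and $Q_j<2t_1\delta_j^2$ for all $j$. Put $x_j=\|\nu*K_{R^j}\|^2/\delta_j^2$. Admissibility and (11) give $x_0\le C$. By Lemmas 4.1, 3.4 and 4.3, and the choice of $R$,

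$$x_j\le16t_1+8C_0R\,\frac{\delta_{j-1}^2}{\delta_j^2}\,x_{j-1}+C=16t_1+\frac{x_{j-1}}2+C.$$

Hence $x_J\le32t_1+C$. Splitting Plancherel's integral at $|t|=\tau(\rho)$, we conclude that

$$\|\nu\|^2\le4\|\nu*K_{R^J}\|^2+4L\rho^2\le(128t_1+C)\rho^2.$$

This proves Theorem 3.1(ii) and the upper bound in Theorem 3.3. ■

### 4.2. *Proof of the lower bounds*

#### 4.2.1. *Construction of nearly periodic perturbations*

The first lemma is a form of the mixture argument of Ingster (1993). Write $p_0=f_0*g$.

LEMMA 4.4 *Let $z\mapsto\nu_z$ be linear on $\mathbb R^d$, with $f_0+\nu_z$ a density for each $z\in\{-1,1\}^d$. Suppose that $p_0>0$ and*

$$\int\frac{(\nu_z*g)^2}{p_0}\le\sum_i\mu_iz_i^2\quad\text{for all }z\in\mathbb R^d,\qquad\Theta:=n^2\sum_i\mu_i^2\le\frac12.$$

*Then every test satisfies*

$$P_{f_0}(\Delta_n=1)+\max_{z\in\{-1,1\}^d}P_{f_0+\nu_z}(\Delta_n=0)\ge1-\tfrac12\sqrt{e^\Theta-1}.$$

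*Proof* Write the integral as $z^\top Gz$. Since $0\preceq G\preceq\operatorname{diag}(\mu_i)$, we have $n^2\operatorname{tr}G^2\le\Theta$. Let $z,z'$ be independent uniform sign vectors. Under the null, the likelihood ratio of the uniform mixture has second moment

$$E(1+z^\top Gz')^n\le Ee^{nz^\top Gz'}\le\det(I-n^2G^2)^{-1/2}\le e^\Theta.$$

In the middle step, $\cosh u\le e^{u^2/2}$ allows us to replace $z$, and then $z'$, by standard Gaussian vectors. The total variation distance between the mixture and the null is thus at most $\frac12\sqrt{e^\Theta-1}$. ■

The second lemma measures how strongly the errors damp a slowly modulated periodic function.

LEMMA 4.5 *Let $\psi$ be a fixed integrable function whose transform is of class $C^l$ and supported in $[-1,1]$. Let $T,N\ge1$, $P(x)=\sum_{N<|k|<3N}p_ke^{2\pi ikx}$ and $v(x)=\psi(x/T)P(x)$. Then $\int v=0$, $\|v\|^2=T\|\psi\|^2\int_0^1|P|^2$, and*

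$$\int\langle x/T\rangle^{2l}\,|v*g(x)|^2\,dx\le CN^{-2\beta}T^{1-2m}\int_0^1|P|^2.$$

*Proof* We have $\Phi_v(t)=T\sum_kp_k\Phi_\psi(T(t+2\pi k))$. The summands have disjoint supports that avoid the origin, which gives the two identities.

On the interval $|t+2\pi k|\le1/T$, the $j$th derivative of $\sin^m(t/2)$ is $O(T^{j-m})$. Every derivative of $t^{-m}\Phi_\eta(t)$ is $O(N^{-\beta})$ there. Leibniz's rule gives, on this interval,

$$|(\Phi_v\Phi_g)^{(j)}(t)|\le C|p_k|N^{-\beta}T^{1+j-m},\qquad j\le l.$$

Apply Plancherel's identity with $j=0$ and $j=l$. ■

Let $\rho$ be the rate under consideration, and take $N=\lfloor\tau(\rho)/(6\pi)\rfloor\asymp\tau(\rho)$. The functions $v$ of Lemma 4.5 then have spectrum in $[-\tau(\rho),\tau(\rho)]$. Any function with spectrum in this interval satisfies

$$|v|_h\le\|v\|/\rho.\tag{13}$$

Let $F_N(x)=\sum_{|k|<N}(1-|k|/N)e^{2\pi ikx}\ge0$ be the Fejér kernel. It satisfies $\sum_{l=0}^{N-1}F_N(x-l/N)=N$. For $z\in\mathbb R^N$, put

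$$P_z(x)=\frac{\cos(4\pi Nx)}N\sum_{l=0}^{N-1}z_lF_N(x-l/N).$$

Its frequencies satisfy $N<|k|<3N$, and

$$|P_z|\le\max_l|z_l|,\qquad\frac{|z|^2}{4N}\le\int_0^1P_z^2\le\frac{|z|^2}{2N}.\tag{14}$$

To check the last two bounds, let $\hat z_k=N^{-1}\sum_lz_le^{-2\pi ikl/N}$. Then $\sum_{k=0}^{N-1}|\hat z_k|^2=|z|^2/N$, and

$$\int_0^1P_z^2=\frac12\sum_{k=0}^{N-1}\big[(1-k/N)^2+(k/N)^2\big]|\hat z_k|^2.$$

From now on, $\theta\in(0,1)$ is a small constant on which $c$ and $C$ do not depend.

#### 4.2.2. *Proof of Theorem 3.1(i)*

Let $T$ range over the numbers $1,2,4,\dots$ not exceeding $T(\rho)$. Put

$$v_T=T^{2m}\varphi(T),\qquad\bar v^2=\sum_Tv_T^2.$$

Since $v_1=1$ and $\varphi$ decreases, $\bar v\ge cV(\rho)$. Let $\psi$ be a non-zero real Schwartz function with spectrum in $\{1/2<|t|<1\}$. For $z=(z_T)$, with $z_T\in\mathbb R^N$, define

$$\nu_z(x)=\sum_T\theta_T\,\psi(x/T)P_{z_T}(x),\qquad\theta_T=\frac{\theta\rho}{\sqrt T}\,\frac{v_T}{\bar v}.$$

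The summands have disjoint spectra. For sign vectors $z$, Lemma 4.5, (13) and (14) therefore give

$$\int\nu_z=0,\qquad\|\nu_z\|\asymp\theta\rho,\qquad|\nu_z|_h\le C\theta.$$

We next check positivity. Put $\lambda_T(x)=\min(\langle x\rangle/T,\,T/\langle x\rangle)$. Then $\sum_T\lambda_T(x)\le4$, and (2) gives

$$\varphi(T)\le\varphi(\langle x\rangle)\,\lambda_T(x)\,\langle x/T\rangle^{A+1}.\tag{15}$$

Since $T\le T(\rho)$, we have $\theta_T\le\theta\rho/\sqrt T\le\theta\varphi(T)$. By (14), (15) and the decay of $\psi$, it follows that $|\nu_z(x)|\le C\theta\varphi(\langle x\rangle)$. For small $\theta$, every $f_0+\nu_z$ with $z$ a sign vector is thus a density in $\mathcal E(h,L)$.

Now let $z$ be any real vector, and write $\nu_z*g=\sum_TH_T$ according to the sum defining $\nu_z$. By (8), $p_0\ge c\varphi(\langle\cdot\rangle)$. The Cauchy–Schwarz inequality and (15) give

$$\frac{(\nu_z*g)^2}{p_0}\le C\sum_T\frac{H_T^2}{\lambda_T(x)\varphi(\langle x\rangle)}\le C\sum_T\frac{\langle x/T\rangle^{A+1}H_T^2}{\varphi(T)}.$$

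Integrating with Lemma 4.5 and (14), we obtain

$$\int\frac{(\nu_z*g)^2}{p_0}\le C\sum_T\frac{T\theta_T^2}{v_TN^{2\beta+1}}|z_T|^2=\frac{C\theta^2\rho^2}{\bar v^2N^{2\beta+1}}\sum_Tv_T|z_T|^2.$$

Each block has $N$ coordinates. In Lemma 4.4, Equation (3) therefore gives

$$\Theta\le\frac{C\theta^4n^2\rho^4}{\bar v^2N^{4\beta+1}}\le C\theta^4.$$

Taking $\theta$ small makes the sum of the errors exceed any given $\xi<1$. ■

#### 4.2.3. *Proof of the lower bounds in Theorem 3.3*

Fix $f_*\in\mathcal N(a,M)$.

*Case 1: $a\le2m-1$.* We use a comb with $k$ teeth per period, where $k=N$ if $\kappa\le1/2$ and $k=1$ otherwise. Put

$$T=\Big(\frac N{k\rho^2}\Big)^{1/(2a+1)},\qquad\varpi=\theta T^{-a},\qquad W(x)=\frac1k\sum_{l=0}^{k-1}F_N(x-l/N).$$

Then $0\le W\le N/k$ and $\int_0^1W=1$. The function $f_c(x)=T^{-1}K(x/T)W(x)$ is a density with spectrum in $[-\tau(\rho),\tau(\rho)]$. Since $K(\cdot/T)$ varies by a bounded factor on unit intervals,

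$$\int|x|^af_c\le CT^a,\qquad\|\varpi f_c\|^2\le\frac{C\varpi^2N}{kT}=C\theta^2\rho^2.$$

For $z\in\mathbb R^k$, completed by zeros to a vector of $\mathbb R^N$, define

$$f_0=(1-\varpi)f_*+\varpi f_c,\qquad\nu_z(x)=\frac{\varpi N}{kT}K(x/T)P_z(x).$$

For sign vectors $z$, we have $|\nu_z|\le\varpi f_c$, $\int\nu_z=0$ and $\|\nu_z\|\asymp\theta\rho$. The inequalities defining $\mathcal N(a,M)$ are strict. By (13), for small $\theta$ we thus have $f_0\in\mathcal N(a,M)$ and $f_0+\nu_z\in\mathcal E(h,L)$.

The uniform error fills the gaps between the teeth. Indeed, integrating first over $U_1$ and using $\int_0^1W=1$,

$$p_0(x)\ge\frac{c\varpi}T\langle x/T\rangle^{-q-4}\,E\big[\langle\epsilon-U_1\rangle^{-q-4}W(x-\epsilon)\big]\ge\frac{c\varpi}T\langle x/T\rangle^{-q-4}.$$

Apply Lemma 4.5 with $\psi=K$ and $2l=q+4$. With (14), this gives, for every $z\in\mathbb R^k$,

$$\int\frac{(\nu_z*g)^2}{p_0}\le C\varpi\,T^{-2m}N^{1-2\beta}k^{-2}|z|^2.$$

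Since $2m+a=(2a+1)(1+\kappa)$, we may take in Lemma 4.4

$$\sqrt\Theta\le C\theta nT^{-2m-a}N^{1-2\beta}k^{-3/2}=C\theta n\rho^{2+2\kappa}N^{-2\beta-\kappa}k^{\kappa-1/2}\le C\theta.$$

The last step follows from (4) and the choice of $k$. Taking $\theta$ small proves the lower bound.

*Case 2: $a>2m-1$.* Take $f_0=(1-\theta)f_*+\theta K$ and $\nu_z=\theta\rho KP_z$, with $z\in\mathbb R^N$. For sign vectors, $|\nu_z|\le\theta K$ and $\|\nu_z\|\asymp\theta\rho$. As before, $f_0\in\mathcal N(a,M)$ and $f_0+\nu_z\in\mathcal E(h,L)$ for small $\theta$. Since $p_0\ge c\theta\langle x\rangle^{-q-4}$, Lemma 4.5 gives

$$\int\frac{(\nu_z*g)^2}{p_0}\le C\theta\rho^2N^{-2\beta-1}|z|^2.$$

Here $\kappa=0$, so (4) gives $\sqrt\Theta\le C\theta$ again.

*A fixed null.* Fix a small $\theta$. For $j$ at least some large $j_0$, let $f_0^{(j)}$ and $\nu_z^{(j)}$ be the functions constructed above for the sample size $2^j$. Put $f_0=\sum_{j\ge j_0}\pi_jf_0^{(j)}$, where the $\pi_j$ are probabilities proportional to $j^{-3/2}$. By convexity, $f_0\in\mathcal N(a,M)$ and $f_0+\pi_j\nu_z^{(j)}\in\mathcal E(h,L)$ for all sign vectors $z$.

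For $2^{j-1}<n\le2^j$, apply Lemma 4.4 to the perturbations $\pi_j\nu_z^{(j)}$. Since $f_0*g\ge\pi_jf_0^{(j)}*g$, we have $\Theta\le C\pi_j^2\to0$. For large $n$, the norms of these perturbations are at least

$$c\theta j^{-3/2}\rho_{2^j}^\star>\rho_n^\star/\log^2n,$$

because $\rho_{2^j}^\star\asymp\rho_n^\star$. This proves the last assertion of Theorem 3.3. ■
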